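# Planning in POMDPs Using the Dimension of the Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour showed that planning in a discounted POMDP takes time exponential only in the rank $r$ of its multiplicity automaton. The rank is a fragile measure. An arbitrarily small perturbation can raise it from a constant to the order of the number of states, and it counts every predictable feature of the system, whether or not that feature matters for control.

We replace the rank by two smaller quantities. If the value vectors of all policies lie *close* to a subspace of dimension $d$, we plan in time exponential only in $d$. If we assume only that the *optimal* value function is close to a function of $k$ linear features of the belief, we plan in time polynomial in the size of the POMDP, with degree $O(k)$. The algorithms are given neither the subspace nor the features. Both hypotheses always hold with $r$, and they can hold with a constant when the rank is linear and the covering number exponential in the number of states.

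We also prove that the degree $O(k)$ is optimal up to a constant factor, under the randomized Exponential Time Hypothesis.

## 1 Introduction

Many sequential decision problems must be solved without seeing the state of the system, and the Partially Observable Markov Decision Process (POMDP) is the usual model for them. Planning is hard even when the model is known (Papadimitriou and Tsitsiklis [1987]). Grid based methods (Lovejoy [1991], Hauskrecht [2000]) come with a guarantee once the grid is fine everywhere, but such a grid is exponential in the number $n$ of states. This raises the question of which quantity really has to appear in the exponent.

Even-Dar et al. [2005] showed that the rank $r$ of the multiplicity automaton, or equivalently of the predictive state representation, is enough. Writing $H=1/(1-\gamma)$ for discount factor $\gamma$, their main theorem gives an $\epsilon$-optimal policy in time $(2rH^4/\epsilon)^{3r}$, plus polynomial preprocessing. Their argument needs exact linear dependencies among the predictions.

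Later guarantees rest on other structure. Hsu et al. [2007] plan in time polynomial in the $\ell_1$ covering number of the reachable beliefs. Golowich et al. [2022] and Dobson et al. [2026] give quasipolynomial algorithms for observable and for decodable POMDPs. Closer to our aim, Poupart and Boutilier [2002] characterize linear compressions that preserve values and propose an iterative search for lossy ones, and Subramanian et al. [2022] bound the loss of planning with a given approximate compression. We know of no earlier running time bound of the form below that follows from the mere existence of an approximate linear compression of the values.

Our first result replaces $r$ by the *value rank* $d$, the least dimension of a subspace that approximately contains the value vectors of all policies. We compute an $\epsilon$-optimal policy in time $(74dH^2/\epsilon)^d$, times a polynomial. One may always take $d=r$, so this strengthens the theorem of Even-Dar et al. It also covers every POMDP that is close to one of small rank. In particular, it gives polynomial time on families where both the rank bound and the covering number bound are exponential in $n$.

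Our second result assumes nothing about predictions or about suboptimal policies. The *value dimension* $k$ is the number of linear features of the belief that approximately determine the optimal value. We compute an $\epsilon$-optimal policy in time $(nH/\epsilon)^{O(k)}$, times a polynomial. Thus the approximation scheme for bounded rank extends to bounded value dimension. We show that here the input size must appear in the base, with exponent $\Omega(k)$, unless the randomized Exponential Time Hypothesis fails.

The obstacle in both cases is the growth of errors. An approximate subspace is not preserved by the dynamics, and projecting onto an estimate of it after each step can multiply the error each time. For the value rank we avoid projecting. We keep only value vectors of actual policies, which inherit the hypothesis with no loss, and use an approximate barycentric spanner just to choose among them. For the value dimension even this fails, since the iterates of value iteration need not be low dimensional. There we observe that every belief is an average of beliefs that have the same features and are supported on $k+1$ states. A single grid of sparse beliefs therefore serves all choices of features at once.

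Section 2 sets up the model. Section 3 defines the two quantities, and Section 4 compares them with the rank. Section 5 constructs the approximate basis, and Section 6 treats sparse beliefs. The planning algorithms and the main theorem are in Section 7, and the lower bound is in Section 8.

## 2 Model

### 2.1 Partially Observable Markov Decision Processes

A POMDP is specified by:

- A set $S$ of $n$ states and a finite set $A$ of actions.
- A finite set of signals $O\times R$. A signal consists of an observation and a reward in $[0,1]$.
- For each action $a$ and signal $o$, a matrix $\mu_{a,o}(s,s')=\mathbf P(s',o\mid s,a)$.
- A discount factor $\gamma\in(0,1)$, with $H=1/(1-\gamma)$.

All data are rational and listed explicitly, and $\ell$ is the length of the input. We write $\mathrm{poly}$ for a polynomial of absolute degree in $\ell$, $H$ and $1/\epsilon$. The column vector $\rho_a$ lists the expected immediate rewards of action $a$. Beliefs are probability row vectors on $S$.

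A policy $\pi$ maps sequences of signals to actions. Its *value vector* $V^\pi\in[0,H]^n$ lists its expected discounted return from each state. Let $K$ be the set of all value vectors and let $V^*(b)=\sup_{v\in K}bv$. A policy is $\epsilon$-optimal from $b$ if $bV^\pi\ge V^*(b)-\epsilon$. Unless we say otherwise, our algorithms provide such a policy for every initial belief.

### 2.2 Backups and Greedy Policies

For a nonempty set $W\subseteq[0,H]^n$ and any row vector $x$, let $h_W(x)=\sup_{w\in W}xw$. The *backup* of $W$ (Smallwood and Sondik [1973]) is

$$\mathcal TW=\Big\{\rho_a+\gamma\sum_o\mu_{a,o}w_o\;:\;a\in A,\ w_o\in W\text{ for each }o\Big\}\subseteq[0,H]^n .$$

The vectors $w_o$ are chosen independently, so

$$h_{\mathcal TW}(x)=\max_aQ_W(x,a),\qquad Q_W(x,a)=x\rho_a+\gamma\sum_oh_W(x\mu_{a,o}).\tag{1}$$

A policy is a first action together with a continuation for each signal. Hence $\mathcal TK=K$, $V^*=h_K$ and $Q^*=Q_K$.

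A set $\mathcal B$ of beliefs is *invariant* if it contains the posterior $b\mu_{a,o}/\|b\mu_{a,o}\|_1$ whenever $b\in\mathcal B$ and $b\mu_{a,o}\neq0$. The set of all beliefs is invariant. We need two standard facts.

**Lemma 2.1** *If $h_W\le h_{W'}+\xi$ on an invariant set $\mathcal B$, then $Q_W(b,a)\le Q_{W'}(b,a)+\gamma\xi$ for all $b\in\mathcal B$ and $a\in A$.*

**Proof:** By homogeneity, $h_W(b\mu_{a,o})\le h_{W'}(b\mu_{a,o})+\xi\|b\mu_{a,o}\|_1$. These norms sum to one over $o$. □

The *greedy policy* for $W$ tracks the belief $b$ and plays an action maximizing $Q_W(b,\cdot)$.

**Lemma 2.2** *If $V^*\le h_W\le V^*+\xi$ on an invariant set $\mathcal B$, then the greedy policy for $W$ is $H\xi$-optimal from every belief in $\mathcal B$.*

**Proof:** By Lemma 2.1, $Q^*\le Q_W\le Q^*+\xi$ on $\mathcal B$. So the greedy action satisfies $Q^*(b,a)\ge V^*(b)-\xi$. The supremum $\Lambda$ of the loss over $\mathcal B$ therefore satisfies $\Lambda\le\xi+\gamma\Lambda$. □

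## 3 Value Rank and Value Dimension

We now introduce the quantities that take the place of the rank, and illustrate them.

**Definition 3.1** *The value rank $\mathrm{rank}_\eta$ is the least dimension of a linear subspace $E\subseteq\mathbb R^n$ such that every value vector is within $\eta$ of $E$ in the maximum norm.*

This is the approximate rank of the matrix $(V^\pi(s))_{s,\pi}$. Alon et al. [2013] studied algorithmic uses of approximate rank for explicitly given matrices. Ours has a column for every policy.

**Definition 3.2** *The value dimension $\dim_\eta$ is the least $k$ for which there is an $n\times k$ matrix $L$ such that $|V^*(b)-V^*(b')|\le\eta$ for all beliefs with $bL=b'L$.*

The value dimension depends on $V^*$ alone. Adding actions that do not raise $V^*$ leaves it unchanged, however complicated their effects. If $V^*$ is within $\eta/2$ of a maximum of $k$ linear functions, then $\dim_\eta\le k$, since these functions can serve as the columns of $L$.

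**Example (fading memory).** Let the states be the $n=2^m$ multiples of $2^{-m}$ in $[0,1)$. For each action $a$, fix two arbitrary distributions $P_a,P_a'$ on pairs consisting of a hidden bit $\beta$ and a signal. In state $z$ the pair is drawn from $zP_a+(1-z)P_a'$, and the state moves to $(z+\beta)/2$, rounded down.

First omit the rounding. The expected reward of a policy at each time is then a polynomial in $z_0$. For complex $|z_0|\le2$, the point $z_t$ is within $2^{1-t}$ of $[0,1]$. The weights at step $t$ thus have total modulus at most $|z_t|+|1-z_t|\le1+2^{2-t}$, and the product of these bounds is at most $e^8$. By Cauchy's estimate, the $j$th Taylor coefficient of $V^\pi$ is at most $e^8H2^{-j}$ in modulus.

Along a given sequence of bits, rounding moves the state by at most $1/n$. The rounded and unrounded processes can therefore be coupled so that their rewards at time $t$ differ with probability at most $(t+1)/n$. Their values then differ by at most $\sum_t\gamma^t(t+1)/n=H^2/n$. Taking $E$ to be the polynomials of degree below $d$, we get

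$$\mathrm{rank}_\eta\le d\qquad\text{for}\qquad\eta=2e^8H2^{-d}+H^2/n .$$

For $\eta\ge2H^2/n$, the value rank is thus logarithmic in $H/\eta$.

## 4 Value Rank and Multiplicity Automata

A *test* is a sequence $a_1,o_1,\dots,a_t,o_t$. Its success probabilities from the $n$ states form the column $\mu_{a_1,o_1}\cdots\mu_{a_t,o_t}\mathbf 1$. The rank $r$ used by Even-Dar et al. [2005] is the dimension of the span of these columns. Our quantities never exceed it, and they tolerate perturbations.

**Theorem 4.1** *For every $\eta\ge0$ we have $\dim_{2\eta}\le\mathrm{rank}_\eta\le r$.*

**Proof:** The vector of expected rewards of $\pi$ at time $t$ is a linear combination of test columns. Indeed, it is the sum over the tests of length $t+1$ that are consistent with $\pi$, each weighted by its last reward. The span of the columns is closed, so it contains $V^\pi$. This gives the second inequality.

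For the first, let the columns of $L$ be a basis of the subspace in Definition 3.1. If $bL=b'L$, then $|(b-b')v|\le\|b-b'\|_1\eta\le2\eta$ for every $v\in K$. Now take suprema over $v$. □

**Corollary 4.2** *Suppose each distribution $\mathbf P(\cdot,\cdot\mid s,a)$ is within total variation distance $\theta$ of the corresponding distribution in a POMDP of rank $r'$. Then $\mathrm{rank}_{\theta H^2}\le r'$.*

**Proof:** Under any policy, couple the two processes so that their rewards at time $t$ differ with probability at most $(t+1)\theta$. The two value vectors then differ by at most $\theta H^2$. Apply Theorem 4.1 to the second POMDP. □

The gap can be very large. Take a POMDP with $q$ states and add a hidden label in $\{1,\dots,m\}$, with $m$ even. With each action the agent also chooses a transposition of the labels, or the identity. At each step the label is shown with probability $\theta\in(0,1)$.

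With $\theta=0$ the rank would be at most $q$, so $\mathrm{rank}_{\theta H^2}\le q$. However, $r\ge m$, because the one-step tests span the indicator of every label. Moreover, if the label starts out independent and uniform on $m/2$ values, then the uniform distribution on any $m/2$ values is a reachable marginal. Covering the reachable beliefs to within $1/4$ in $\ell_1$ therefore takes $2^{\Omega(m)}$ points.

## 5 An Approximate Basis

Throughout this section, $U\subseteq[0,H]^n$ is a finite nonempty set and $0<\tau\le1$. The set may be huge, and we access it through an *oracle* that returns a maximizer in $U$ of a given linear function. We first find a few coordinates that nearly determine every vector of $U$. We then use them to replace $U$ by a small subset.

### 5.1 An Approximate Barycentric Spanner

The algorithm maintains a list $I$ of states and a list $J$ of vectors of $U$, of a common length $j$. The matrix $M=(v(i))_{i\in I,v\in J}$ will always be invertible. We write $v_I$ for the restriction of $v$ to $I$. For a state $s$, let

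$$c_s=(v(s))_{v\in J}\,M^{-1},$$

a row vector indexed by $I$. An empty matrix has determinant one.

---

**Input:** an oracle for $U$, and $\tau$

**Output:** a list $I$ and coefficients $c_s$ for $s\in S$

Start with $I$ and $J$ empty. While one of the following rules applies, use the first that does.

1. If $|M^{-1}(v,i)|\ge2/\tau$ for some $v\in J$ and $i\in I$, remove $v$ and $i$.
2. If $|c_s(i)|\ge2$ for some $s\in S$ and $i\in I$, replace $i$ by $s$.
3. If $|v(s)-c_sv_I|\ge2\tau$ for some $s\in S$ and $v\in U$, append $s$ and $v$.

**Algorithm 1:** Approximate spanner

---

Rule 2 is the exchange step of Awerbuch and Kleinberg [2004], and the use of submatrices of large volume for low rank approximation follows Goreinov and Tyrtyshnikov [2001]. Rules 1 and 3 let the algorithm find the dimension by itself. In effect it pays a factor $\tau$ in volume for each dimension, and a dimension that consists only of noise is not worth this price.

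**Lemma 5.1** *Algorithm 1 stops after at most $n\log_2(nH/\tau)$ applications of the rules, and testing the rules takes $2n$ oracle calls. Its output satisfies*

$$\|c_s\|_\infty\le2,\qquad|v(s)-c_sv_I|\le2\tau\qquad\text{for all }s\in S,\ v\in U.\tag{2}$$

*If every vector of $U$ is within $\eta\le\tau/(2(d+1)^2)$ of a fixed subspace of dimension at most $d$, in the maximum norm, then $|I|\le d$.*

**Proof:** Let $\Phi=|\det M|/\tau^j$, which is initially one.

- By the cofactor formula, Rule 1 multiplies $\Phi$ by $\tau|M^{-1}(v,i)|$.
- By linearity of the determinant in a row, Rule 2 multiplies $\Phi$ by $|c_s(i)|$.
- By the Schur complement formula, Rule 3 multiplies $\Phi$ by $|v(s)-c_sv_I|/\tau$.

Each rule thus at least doubles $\Phi$. In particular, $M$ stays invertible, so $j\le n$ and $\Phi\le(nH/\tau)^n$. This bounds the number of steps. Rule 3 is tested by maximizing $\pm(v(s)-c_sv_I)$ for each $s$. At termination Rules 2 and 3 do not apply, which gives (2).

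Suppose that $j=d+1$ at some point. Write $M=M_0+M_1$, where $M_0$ has rank at most $d$ and the entries of $M_1$ are at most $\eta$ in absolute value. Choose $x$ with $M_0x=0$ and $\|x\|_\infty=1$. Then $x=M^{-1}M_1x$, and hence

$$1\le(d+1)^2\eta\max_{v,i}|M^{-1}(v,i)|\le\frac\tau2\max_{v,i}|M^{-1}(v,i)| .$$

So Rule 1 applies. Since $j$ changes by at most one in each step, it never exceeds $d+1$, and the algorithm cannot stop at $d+1$. □

### 5.2 Pruning with the Spanner

To select a subset of $U$ we use the nearest point construction from the approximation of convex bodies (Dudley [1974], Bronshteyn and Ivanov [1975]).

Nearest points are computed by the Frank–Wolfe method, whose guarantee is as follows (Jaggi [2013], Theorem 1). Let $P$ be a polytope of Euclidean diameter $D$ and let $z$ be a point. After $t\ge1$ linear optimizations over $P$, with step sizes $2/(i+2)$, the method holds a convex combination $u$ of the optimizers it found, and

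$$\|u-z\|_2^2\le\min_{u'\in P}\|u'-z\|_2^2+\frac{4D^2}{t+2}.$$

**Lemma 5.2** *Suppose (2) holds with $|I|=j$. We can find $\Gamma\subseteq U$ such that $h_\Gamma(b)\ge h_U(b)-5\tau$ for every belief $b$. If $j=0$, one vector suffices. Otherwise, $|\Gamma|$ and the number of oracle calls are at most*

$$\frac{6jH}{\tau}\left(\frac{49jH}{4\tau}\right)^{j/2}.$$

**Proof:** If $j=0$, then $U\subseteq[0,2\tau]^n$ and any vector of $U$ will do. Let $j\ge1$, and let $P\subseteq[0,H]^j$ be the convex hull of $\{v_I:v\in U\}$. Set

$$m=\Big\lceil\tfrac52\sqrt{jH/\tau}\,\Big\rceil\le\tfrac72\sqrt{jH/\tau}.$$

Cut the cube $[-2H,3H]^j$ into $m^j$ equal subcubes. Each point of the cube is within squared distance $j(5H/(2m))^2\le H\tau$ of the center of a subcube.

For each center $z$, obtain a starting point from the oracle and run $\lceil4jH/\tau\rceil$ Frank–Wolfe steps. Since $D^2\le jH^2$, the error is at most $H\tau$. Let $\Gamma$ consist of all vectors that the oracle returned. The stated count follows.

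Fix a belief $b$ and a vector $v\in U$, and put $y=\sum_sb(s)c_s$. By (2), $y\in[-2,2]^j$ and

$$|bw-y\cdot w_I|\le2\tau\qquad\text{for all }w\in U.\tag{3}$$

The point $v_I+Hy$ lies in the cube, so some center has the form $z=v_I+Hy+\zeta$ with $\|\zeta\|_2^2\le H\tau$. Write the point computed for this center as $u=v_I+x$. Since $v_I\in P$,

$$\|x-Hy-\zeta\|_2^2\le\|Hy+\zeta\|_2^2+H\tau .$$

Expanding gives

$$-2H\,y\cdot x\le H\tau+2x\cdot\zeta-\|x\|_2^2\le H\tau+\|\zeta\|_2^2\le2H\tau .$$

Thus $y\cdot u\ge y\cdot v_I-\tau$. The point $u$ is a convex combination of points $w_I$ with $w\in\Gamma$, so one of these satisfies $y\cdot w_I\ge y\cdot v_I-\tau$. Applying (3) to $w$ and to $v$ gives $bw\ge bv-5\tau$. □

## 6 Sparse Beliefs

When only $V^*$ is low dimensional, a small spanner need not exist. We use a different consequence of the hypothesis. Call a belief *$p$-sparse* if it has at most $p$ nonzero coordinates.

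**Definition 6.1** *An invariant set $\mathcal B$ is $(p,\eta)$-splittable if every $b\in\mathcal B$ is a convex combination $\sum_i\lambda_ib_i$ of $p$-sparse beliefs $b_i\in\mathcal B$ with*

$$\sum_i\lambda_iV^*(b_i)\le V^*(b)+\eta .$$

As in Bayesian persuasion (Kamenica and Gentzkow [2011]), such a combination describes a hint given to the agent. Here the hint narrows the state down to $p$ candidates and is nevertheless almost worthless.

**Lemma 6.1** *If $\dim_\eta\le k$, then the set of all beliefs is $(k+1,\eta)$-splittable.*

**Proof:** Let $L$ be as in Definition 3.2, and fix $b$. The polytope

$$\{x\ge0\;:\;x\mathbf 1=1,\ xL=bL\}$$

has at most $k+1$ equality constraints, so its vertices are $(k+1)$-sparse. It contains $b$, which is therefore a convex combination of the vertices. Every vertex $b_i$ has $b_iL=bL$, and so $V^*(b_i)\le V^*(b)+\eta$. □

The splitting depends on $L$, but the set of sparse beliefs does not. This is why the algorithm will not need the features.

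## 7 Planning Algorithms

### 7.1 The Algorithms

The first algorithm approximates $K$ from inside. It is a form of point based value iteration (Pineau et al. [2003]) in which Section 5 decides which backups to keep.

---

**Input:** a POMDP and $\epsilon$

Set $\tau=\epsilon/(6H)$ and $T=\lceil H\ln(6H/\epsilon)\rceil$.

Let $\Gamma_0$ contain the value vector of a policy that repeats one action.

For $t=1,\dots,T$, run Algorithm 1 and then the procedure of Lemma 5.2 on $U=\mathcal T\Gamma_{t-1}$, using (1) as the oracle. Call the result $\Gamma_t$. Store with each vector its action and its successors $w_o\in\Gamma_{t-1}$.

**Output:** the resulting finite controller. From belief $b$, it starts at a vector $v\in\Gamma_T$ maximizing $bv$.

**Algorithm 2:** Planning with small value rank

---

The second algorithm approximates $K$ from outside. It is a dual form of the classical upper bound by convex interpolation (Lovejoy [1991], Hauskrecht [2000]). Krale et al. [2025] use such bounds with one-step beliefs, and Ganzfried [2026] uses beliefs on pairs of states. What we add is a condition under which the bound from sparse beliefs is accurate.

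---

**Input:** a POMDP, $\epsilon$, and a sparsity $p\le n$

Set $m=p\lceil8H^3/\epsilon\rceil$ and $T=\lceil H\ln(4H^2/\epsilon)\rceil$.

Let $G$ be the set of $p$-sparse beliefs whose coordinates are multiples of $1/m$. Let $W_0=[0,H]^n$.

For $t=1,\dots,T$, compute $h_{\mathcal TW_{t-1}}(g)$ for each $g\in G$ by (1). Round it up to a multiple $u_t(g)$ of $1/m$, and set

$$W_t=\{w\in[0,H]^n:\ gw\le u_t(g)\text{ for all }g\in G\}.$$

**Output:** the greedy policy for $W_T$.

**Algorithm 3:** Planning with small value dimension

---

The following is our main result.

**Theorem 7.1** *Let $0<\epsilon\le1$.*

*(i) Algorithm 2 computes an $\epsilon$-optimal policy. If $d\ge1$ and $\mathrm{rank}_\eta\le d$ for $\eta=\epsilon/(12(d+1)^2H)$, then its running time is*

$$\left(\frac{74\,dH^2}{\epsilon}\right)^{d}\cdot\mathrm{poly}.$$

*(ii) If $k<n$ and $\dim_\eta\le k$ for $\eta=\epsilon/(2H^2)$, then Algorithm 3 with $p=k+1$ computes an $\epsilon$-optimal policy in time*

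$$\left(\frac{28\,nH^3}{\epsilon}\right)^{2k+2}\cdot\mathrm{poly}.$$

By Theorem 4.1, part (i) always applies with $d=r$. In the example of Section 4 it applies with $d=q$ once $\theta\le\epsilon/(12(q+1)^2H^3)$, and it then gives polynomial time for fixed $q$.

### 7.2 Algorithm Analysis

For each algorithm we bound the running time first and the loss second.

**Lemma 7.2** *Under the hypothesis of Theorem 7.1(i), Algorithm 2 takes time $(74dH^2/\epsilon)^d\cdot\mathrm{poly}$.*

**Proof:** Since $\Gamma_0\subseteq K$ and $\mathcal TK=K$, induction gives $\Gamma_t\subseteq\mathcal T\Gamma_{t-1}\subseteq K$. At every stage, $U$ therefore lies within $\eta=\tau/(2(d+1)^2)$ of the subspace in Definition 3.1, and Lemma 5.1 gives $|I|\le d$.

By Lemmas 5.1 and 5.2, both $|\Gamma_t|$ and the number of oracle calls in a stage are at most $(74dH^2/\epsilon)^{d/2}\cdot\mathrm{poly}$. By (1), one call costs $|\Gamma_{t-1}|\cdot\mathrm{poly}$ arithmetic operations. The product of the two bounds is as claimed.

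It remains to bound the lengths of the numbers. The vector in $\Gamma_0$ solves a linear system and has a common denominator $D_0$ of polynomial length. Let $D_1$ be a common denominator of the entries of all $\rho_a$ and $\gamma\mu_{a,o}$. Every vector in $\mathcal T\Gamma_{t-1}$ then has denominator $D_0D_1^t$. The coefficients $c_s$ come from one matrix inversion on such vectors. The $i$th Frank–Wolfe iterate combines such vectors with weights of denominator $i(i+1)$. All lengths are therefore polynomial. □

**Lemma 7.3** *The controller produced by Algorithm 2 is $\epsilon$-optimal from every belief.*

**Proof:** Let $\xi_t=\sup_b(V^*(b)-h_{\Gamma_t}(b))$, so that $\xi_0\le H$. Lemmas 2.1 and 5.2 give $\xi_t\le\gamma\xi_{t-1}+5\tau$. Hence

$$\xi_T\le\gamma^TH+5\tau H\le\epsilon/6+5\epsilon/6=\epsilon .$$

Each stored vector is exactly the value vector of the controller started there. □

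**Lemma 7.4** *Algorithm 3 takes time $(28nH^3/\epsilon)^{2p}\cdot\mathrm{poly}$.*

**Proof:** The grid has size

$$|G|\le n^p\binom{m+p}{p}\le\big(en(m/p+1)\big)^p\le(28nH^3/\epsilon)^p .$$

By (1), a stage consists of $|G|\cdot\mathrm{poly}$ linear programs over $W_{t-1}$. This is a nonempty polytope with at most $|G|+2n$ constraints, each of polynomial length because of the rounding.

The ellipsoid method solves such a program exactly. Its number of steps and separation queries is polynomial in $n$ and in the lengths of the objective and of a single constraint (Grötschel et al. [1988]). A query is answered by scanning the constraints, so each program costs $|G|\cdot\mathrm{poly}$. □

In the same way, one decision of the output policy costs $|G|$ times a polynomial in the input parameters and in the number of steps taken so far.

**Lemma 7.5** *If $\mathcal B$ is $(p,\eta)$-splittable, then the output of Algorithm 3 is $(H^2\eta+\epsilon/2)$-optimal from every belief in $\mathcal B$.*

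**Proof:** We have $K\subseteq W_0$. If $K\subseteq W_{t-1}$, then $K=\mathcal TK\subseteq\mathcal TW_{t-1}\subseteq W_t$. Thus $h_{W_t}\ge V^*$ for all $t$. Let $\xi_t=\sup_{b\in\mathcal B}(h_{W_t}(b)-V^*(b))$, so that $\xi_0\le H$.

Consider first a $p$-sparse belief $b'\in\mathcal B$. Rounding its coordinates up or down, while preserving their sum, gives $g\in G$ with $\|b'-g\|_1\le p/m$. The coordinates of $b'-g$ sum to zero, so $|(b'-g)w|\le Hp/(2m)$ for every $w\in[0,H]^n$. For $w\in W_t$ we obtain

$$\begin{aligned}
b'w&\le gw+\frac{Hp}{2m}\le h_{\mathcal TW_{t-1}}(g)+\frac1m+\frac{Hp}{2m}\\
&\le h_{\mathcal TW_{t-1}}(b')+\frac{2Hp}{m}\le V^*(b')+\gamma\xi_{t-1}+\frac{2Hp}{m}.
\end{aligned}$$

The last step applies Lemma 2.1 at $b'$. It does not require $g$ to lie in $\mathcal B$.

Now take any $b\in\mathcal B$ and average this inequality over a splitting of $b$. The left side is linear, so

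$$bw\le V^*(b)+\eta+\gamma\xi_{t-1}+2Hp/m .$$

Hence $\xi_t\le\gamma\xi_{t-1}+\eta+2Hp/m$. By Lemma 2.2, the loss is at most

$$H\xi_T\le\gamma^TH^2+H^2\eta+2H^3p/m\le H^2\eta+\epsilon/2 .\qquad\square$$

Lemmas 7.2 and 7.3 prove part (i) of Theorem 7.1. Lemmas 6.1, 7.4 and 7.5 prove part (ii).

Since Lemma 7.5 allows any invariant set, it also handles distractions that are clearly visible in the signals.

**Corollary 7.6** *Suppose that, after some unknown relabeling of states and signals, $\mu_{a,(o,o')}=\mu^1_{a,o}\otimes\mu^2_{a,o'}$. Here the first POMDP has $q$ states and generates the rewards, and the second is arbitrary. Then Algorithm 3 with $p=q$ is $\epsilon$-optimal from every product belief, and takes time $(28nH^3/\epsilon)^{2q}\cdot\mathrm{poly}$.*

**Proof:** Product beliefs form an invariant set. Let $V_1^*$ be the optimal value of the first POMDP. The function $b^1\otimes b^2\mapsto V_1^*(b^1)$ solves the Bellman equation on this set, and the bounded solution is unique, so it equals $V^*$ there. The combination $b^1\otimes b^2=\sum_zb^2(z)\,(b^1\otimes\delta_z)$ now shows that the set is $(q,0)$-splittable. Apply Lemmas 7.4 and 7.5. □

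## 8 A Lower Bound

The number of states appears in the base in part (ii) of Theorem 7.1, but not in part (i). We show that this difference is necessary. One cannot even replace $n$ by $r$ in the base.

The randomized Exponential Time Hypothesis asserts that, for some $\delta>0$, 3-SAT on $N$ variables has no randomized $O(2^{\delta N})$ time algorithm. Calabro et al. [2003] proved that it implies the same assertion for formulas promised to have at most one satisfying assignment.

**Theorem 8.1** *Assume the randomized Exponential Time Hypothesis. Let $f$ be any function and let $g(k)=o(k)$. There is no algorithm that, given $k$, $\epsilon$, an initial belief, and a POMDP with $\gamma=1/2$ and $\dim_0\le k$, executes an $\epsilon$-optimal policy using time*

$$f(k)\,(r/\epsilon)^{f(k)}\,\ell^{\,g(k)}$$

*for preprocessing and for each decision.*

The reduction hides an index from the agent, as in Papadimitriou and Tsitsiklis [1987]. Unique satisfiability was used by Littman et al. [1995] to show that backups with small output are hard. The additional ingredient here is a small set of "quit" actions that dominate all unsuccessful strategies on the whole belief simplex.

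Fix $q\ge2$. Let $\varphi$ be a 3-CNF formula with $N$ variables, $m=O(N^3)$ clauses, and at most one satisfying assignment. Divide the variables into $q$ blocks of size at most $\lceil N/q\rceil$, and let $X_i$ be the set of assignments to block $i$. We say that $x\in X_i$ satisfies a clause if it makes one of its literals true.

The POMDP has a state $(j,i,x)$ for each level $1\le j\le q+1$, index $1\le i\le q$ and assignment $x\in X_i$. It also has states $(i,\beta)$ for $\beta\in\{0,1\}$, and a sink with no reward. The actions are as follows.

- $\mathrm{write}(j,x')$, for $j\le q$ and $x'\in X_j$, moves $(j,i,x)$ to $(j+1,i,x')$ if $i=j$, and to $(j+1,i,x)$ otherwise.
- $\mathrm{ask}$, in state $(q+1,i,x)$, shows a uniformly random clause and moves to $(i,\beta)$, where $\beta$ indicates whether $x$ satisfies that clause.
- $\mathrm{answer}(l)$, for $1\le l\le q$, moves $(i,\beta)$ to the sink. It pays $0$ if $i<l$ and $\beta=1$, or if $i=l$ and $\beta=0$. Otherwise it pays $1$.
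- $\mathrm{quit}(l)$, for $1\le l\le q$, moves $(j,i,x)$ to the sink and pays $\gamma^{q+2-j}(1-\mathbf 1[i=l]/m)$.

Every other use of an action leads to the sink. Unspecified rewards are zero, and unspecified observations are blank. The action $\mathrm{answer}(l)$ thus claims that $l$ is the first block satisfying the clause. The initial belief $b_0$ is uniform on the $q$ states $(1,i,0)$, where $0$ is the all-zero assignment.

**Lemma 8.2** *This POMDP has $\dim_0\le3q+1$. If $\varphi$ is satisfiable, then $V^*(b_0)=\gamma^{q+1}$. A policy whose first $q$ actions do not write a satisfying assignment has value at most $\gamma^{q+1}(1-1/(qm))$ from $b_0$.*

**Proof:** Let $\alpha_l$ and $\kappa_l$ be the value vectors of starting with $\mathrm{answer}(l)$ and $\mathrm{quit}(l)$. Any other policy starts with an action belonging to some level $j$, and its value vector vanishes outside that level.

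From level $j$ no information arrives before $\mathrm{ask}$, so the policy follows a fixed sequence of actions until then. If this sequence contains an action that does not fit the current level, the value is zero. If it ends with $\mathrm{quit}(l)$, the value equals $\kappa_l$ on level $j$.

Otherwise the policy writes $x_j,\dots,x_q$ and asks. We may assume that it then responds to each clause $C$ with some $\mathrm{answer}(\psi(C))$, since any other action earns zero. Let $E_\psi(i,x)$ be the number of clauses on which this response pays zero, when the index is $i$ and the stored assignment is $x$. The value at $(j,i,x)$ is

$$\gamma^{q+2-j}\big(1-E_\psi(i,\bar x)/m\big),\tag{4}$$

where $\bar x=x$ for $i<j$ and $\bar x=x_i$ for $i\ge j$.

If some $l$ has $E_\psi(l,x)\ge1$ for all $x\in X_l$, then (4) is coordinatewise at most $\kappa_l$.

If there is no such $l$, choose $x_i^*$ with $E_\psi(i,x_i^*)=0$ for each $i$. For every clause $C$, the block $\psi(C)$ is then the first in which $x^*=(x_1^*,\dots,x_q^*)$ satisfies $C$. So $x^*$ is the unique satisfying assignment, and it determines $\psi$. In this case (4) is at most the value vector $\nu_j$ of the policy that writes $x_j^*,\dots,x_q^*$, asks, and answers by this $\psi$.

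Thus $V^*$ is the maximum of the linear functions given by the $\alpha_l$, the $\kappa_l$ and, if $\varphi$ is satisfiable, the $\nu_j$. There are at most $3q+1$ of them, which bounds the dimension.

No policy earns more than $\gamma^{q+1}$ from $b_0$, and $\nu_1$ attains this value when it exists. Quitting earns $\gamma^{q+1}(1-1/(qm))$. If the written assignment does not satisfy $\varphi$, then $E_\psi(i,x_i)\ge1$ for some $i$, and (4) gives the same upper bound. □

**Lemma 8.3** *For fixed $q$, we have $r=N^{O(1)}$ and $\ell\le2^{3N/q}N^{O(1)}$.*

**Proof:** A test of positive probability shows at most one clause. Its probability from $(j,i,x)$ depends on $x$ only through whether $x$ satisfies that clause. Hence $r\le q(q+1)(m+1)+2q+1$. There are $O(2^{N/q})$ states, $O(2^{N/q})$ actions and $O(m)$ signals, which bounds the total size of the matrices $\mu_{a,o}$. □

**Proof of Theorem 8.1:** Suppose such an algorithm exists, and let $\delta>0$. Choose $q$ with $3\max\{1,g(3q+1)\}/q<\delta$. Run the algorithm on the POMDP above, with $k=3q+1$ and $\epsilon=2^{-q-2}/(qm)$. Feed it blank signals and record its first $q$ actions.

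If $\varphi$ is satisfiable, Lemma 8.2 shows that these actions write the satisfying assignment. A randomized policy does so with probability at least $1/2$, since $\epsilon$ is half the gap in that lemma. We accept exactly when the recorded assignment satisfies $\varphi$.

By Lemma 8.3, the total time is $O(2^{\delta N})$. Since $\delta$ was arbitrary, the theorem of Calabro et al. [2003] contradicts the hypothesis. □
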